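# Public Signals and Action Volatility: Infinitely Many Reversals at Intermediate Signal Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Bayesian agents who track a changing state switch actions more often when they see their predecessors' signals or when they see only their actions. The state is a symmetric binary Markov chain with switching probability $\varepsilon$, and signals are binary and symmetric with precision $\alpha$. For fixed $\alpha$ and small $\varepsilon$, the answer is governed by two thresholds, $\alpha_-\in(0.70,0.75)$ and $\alpha_+\in(0.80,0.82)$. Public signals raise volatility below $\alpha_-$ and lower it above $\alpha_+$. Strictly between the thresholds, the ranking reverses infinitely often as $\varepsilon\to0$. We also show that for every $\varepsilon<\alpha(1-\alpha)$, volatility under public signals exceeds one third of volatility under public actions, and that one third is best possible.

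## 1. Introduction

When people can see what others chose but not why, collective behavior can swing even though nothing fundamental has changed. One remedy is to publish the evidence behind past choices. Consider physicians choosing between two treatments whose relative merit changes over time. A registry could report either earlier prescriptions or the test results that prompted them. Test results allow a physician to discount a single misleading observation, but they also keep opinion moving when it would otherwise have settled. Which registry leads to fewer changes in practice?

Huang (2022) raises this question in the social learning model of Moscarini, Ottaviani and Smith (1998). A binary state switches with probability $\varepsilon$ per period, and each agent's binary signal is correct with probability $\alpha$. Huang's Propositions 3 and 4 settle two corners of the parameter space. Public signals raise volatility when $\alpha$ is close to $1/2$ and $\varepsilon\le(2\alpha-1)^2$. They lower it when $\alpha$ is close to $1$ and $\varepsilon=\gamma(1-\alpha)$, for fixed $\gamma\in(1/2,1)$. She leaves the characterization of the two regions open.

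One might expect that, for a slowly changing state, a single precision threshold separates the two regions. Our main result (Theorem 1) shows that no such threshold exists. For small $\varepsilon$, public signals raise volatility if $\alpha$ is below one threshold and lower it if $\alpha$ is above a second, strictly larger one. In between, making the state more persistent reverses the ranking infinitely many times.

For example, let $\alpha=0.77$ and let $\varepsilon$ be small. Under public actions there are about $3.76$ action changes per state change. Under public signals this number has no limit. It rises above $3.85$ and falls below $3.51$ every time $\varepsilon$ shrinks by a factor of $77/23$.

The reason is that the frequency of switches is inversely proportional to the confidence with which they are made. Under public signals, the log-likelihood ratio spends most of its time at a distance of about $\log(1/\varepsilon)$ from zero. It approaches zero in steps of size $\log\frac{\alpha}{1-\alpha}$. The confidence behind a switch therefore depends on the remainder of the first number modulo the second. Under public actions, cascades hold beliefs at a level that is asymptotically independent of $\varepsilon$, so this remainder plays no role.

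Finally, we consider faster changes in the state. Throughout the range in which cascades occur, public signals remove less than two thirds of action volatility, and this bound is sharp (Theorem 2). Moreover, no level of precision guarantees that public signals lower volatility at every $\varepsilon$ (Proposition 5).

### Related Literature

Information cascades go back to Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992). Moscarini, Ottaviani and Smith (1998) show that they are temporary when the state changes. Hirshleifer and Welch (2002) compare recall of actions with recall of signals over a short horizon, and find that either can produce more inertia. Lévy, Pęski and Vieille (2024) study welfare when agents sample past actions.

The closest work is Huang (2022), whose main theorem places action volatility strictly between state and signal volatility. We use her measure of volatility and her way of passing from conditional expectations to long-run frequencies. Our balance equation (3.2) is a form of the telescoping identity in the proof of her Proposition 3.

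Under public signals, agents run the optimal filter, whose error probability for small $\varepsilon$ was found by Khasminskii and Zeitouni (1996). Log-periodic terms are known in related random matrix products (Derrida and Hilhorst, 1983) and in the tails of perpetuities (Grincevičius, 1975; Kevei, 2017). As Kevei notes, it is hard in general even to decide whether such a periodic term is constant. Here we need to show that the oscillation crosses a specified level.

Three tools come from that literature. Our test-function argument follows the idea of implicit renewal theory (Goldie, 1991). Our change of measure is of the kind used by Yakir and Pollak (1998). Enriquez, Sabot and Zindy (2009) also express renewal constants through conditioned random walks.

## 2. Model

The state $\theta_t\in\{-1,+1\}$, $t=1,2,\ldots$, starts from the uniform distribution and switches independently with probability $\varepsilon$ in each period. Agent $t$ receives a signal $s_t\in\{-1,+1\}$. Given the states, signals are independent, and $s_t=\theta_t$ with probability $\alpha\in(1/2,1)$. The agent chooses $a_t\in\{-1,+1\}$ to maximize the probability that $a_t=\theta_t$, and copies her predecessor when indifferent.

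In the *public-action setting* she also sees all earlier actions. In the *public-signal setting* she sees all earlier signals. As in Huang (2022), we assume throughout that $0<\varepsilon<\alpha(1-\alpha)$, which is the range in which cascades occur. We write
$$
\beta=1-\alpha,\quad b=2\alpha-1,\quad q=\frac{\beta}{\alpha},\quad c=\log\frac1q,\quad \lambda=1-2\varepsilon,\quad \kappa=\frac{\varepsilon}{1-\varepsilon}.
$$

### Agents' Behavior

Let $\ell_t$ be the public log-likelihood ratio (LLR) of $\theta_t=+1$ before agent $t$ moves, and let $L_t=\ell_t+cs_t$ be her posterior LLR. The possibility of a state change acts on LLRs through
$$
G(x)=\log g(e^x),\qquad g(x)=\frac{x+\kappa}{1+\kappa x}.
$$
The map $G$ is odd, increasing, bounded and $\lambda$-Lipschitz.

In both settings, $a_t=s_t$ in the *learning region* $|\ell_t|<c$, and $a_t=a_{t-1}$ outside it. Under public signals, $\ell_{t+1}=G(L_t)$ in every period. Under public actions, this holds in the learning region. Outside it there is a *cascade*, and $\ell_{t+1}=G(\ell_t)$.

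## 3. Volatility and Confidence

Let $I_t=\mathbf 1(a_t\ne a_{t-1})$, and write $\langle X\rangle_n=\frac1n\sum_{t=2}^{n+1}X_t$. Action volatility up to time $n$ is $\langle I\rangle_n$. We often use the *martingale strong law*: if $(X_t)$ is adapted to $(\mathcal F_t)$ and has uniformly bounded second moments, then the averages of $X_t-\mathbb E[X_t\mid\mathcal F_{t-1}]$ tend to zero almost surely.

Let $\mathcal P_t$ be the public information after period $t$. Define the *confidence* $z_t=\mathbb E[a_t\theta_t\mid\mathcal P_t]\ge0$, and put $y_t=\lambda z_{t-1}$. The learning region is $y_t<b$. There, a switch has probability $(1-by_t)/2$ and gives $z_t=(b-y_t)/(1-by_t)\le b$. No switch gives $z_t=(b+y_t)/(1+by_t)$. In both settings, therefore,
$$
\mathbb E[I_tz_t\mid\mathcal P_{t-1}]=\tfrac12(b-y_t)^+,\qquad \mathbb E[z_t\mid\mathcal P_{t-1}]=y_t+(b-y_t)^+. \tag{3.1}
$$
Averaging over time gives the balance equation
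$$
\langle Iz\rangle_n-\varepsilon\langle z\rangle_n\to0\quad\text{almost surely.} \tag{3.2}
$$

**Lemma 1.** *The public-signal process has a stationary version. Under public signals, $\langle I\rangle_n$ and $\langle z\rangle_n$ converge almost surely to the corresponding stationary expectations, which we denote by $Q^{\rm sig}$ and $W$.*

Under public actions, let $\overline Q^{\rm act}$ be the essential supremum of $\limsup\langle I\rangle_n$, and let $\underline Q^{\rm act}$ be the essential infimum of $\liminf\langle I\rangle_n$. We say that public signals *raise volatility* if $Q^{\rm sig}>\overline Q^{\rm act}$, and *lower volatility* if $Q^{\rm sig}<\underline Q^{\rm act}$.

## 4. The Main Result

**Theorem 1.** *There are constants $\alpha_-\in(0.70,0.75)$ and $\alpha_+\in(0.80,0.82)$ such that the following hold for each fixed $\alpha\in(1/2,1)$.*

1. *If $\alpha<\alpha_-$, public signals raise volatility for all sufficiently small $\varepsilon$.*
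2. *If $\alpha_-<\alpha<\alpha_+$, there are nonempty open intervals $E_+,E_-\subset(0,\infty)$ such that, for all large $n$, public signals raise volatility for every $\varepsilon\in q^nE_+$ and lower it for every $\varepsilon\in q^nE_-$.*
3. *If $\alpha>\alpha_+$, public signals lower volatility for all sufficiently small $\varepsilon$.*

The second case includes $\alpha=0.8$, the precision in Huang's running example. In this case, knowing that the state is very persistent does not tell us whether disclosure makes behavior steadier. Each answer holds on a positive fraction of the logarithmic scale for $\varepsilon$.

## 5. Analysis

We first compute the number of action changes per state change in each setting as $\varepsilon\to0$. We then compare the two expressions.

### 5.1 Long-Run Frequencies

The public-action benchmark follows from a renewal calculation.

**Proposition 1.** *Fix $\alpha$. As $\varepsilon\to0$, both $\underline Q^{\rm act}/\varepsilon$ and $\overline Q^{\rm act}/\varepsilon$ converge to*
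$$
R=\frac{3\tau}{\log(1+\tau)},\qquad\text{where }\ \tau=\frac{1-b^2}{1+b^2}=\frac{2q}{1+q^2}.
$$

For public signals, let $(S_n)_{n\ge0}$ and $(S_{-n})_{n\ge0}$ be independent simple random walks from $S_0=0$, each stepping up with probability $\alpha$. Let $\lfloor x\rfloor_q$ be the largest element of $q^{\mathbb Z}$ not exceeding $x$. Define
$$
Y=\sum_{n\in\mathbb Z}q^{S_n},\qquad F(\eta)=\frac1b+\frac{2\alpha}{b}\,\mathbb E\left[\frac{\lfloor\eta Y\rfloor_q}{\eta Y}\right]\quad(\eta>0).
$$

**Proposition 2.** *The function $F$ is jointly continuous in $(\alpha,\eta)$, and $F(q\eta)=F(\eta)$. For fixed $\alpha$,*
$$
Q^{\rm sig}/\varepsilon=F(\varepsilon)+o(1)\quad\text{as }\varepsilon\to0.
$$

### 5.2 Bounds on the Oscillation

Maxima and minima of $F$ are taken over $\eta$.

**Proposition 3.** *For every $\alpha\in(1/2,1)$,*
$$
\frac2b-1\le\min F\le\frac1b+\frac2c,\qquad \max F\ge\frac1b+2.
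$$
*If $\alpha\ge9/11$, then also $\max F\le 1/b+2+0.06q$.*

The bounds on the minimum follow directly from the definition. For the maximum, we view the walk from its lowest point, which turns $Y$ into a weighted count of the vertices of a branching process. The same representation lets us compare different precisions.

**Proposition 4.** *The difference $\min F-R$ is strictly decreasing in $\alpha$ on $[0.7,0.75]$. The difference $\max F-R$ is strictly decreasing in $\alpha$ on $[0.8,9/11]$.*

### 5.3 Proof Sketch of Theorem 1

By Propositions 1 and 2, the three cases correspond to $R$ lying below, strictly inside, or above the range of $F$. Proposition 3 determines the sign of $\min F-R$ outside $(0.7,0.75)$, and the sign of $\max F-R$ outside $(0.8,9/11)$. Proposition 4 shows that each difference changes sign exactly once in the remaining interval. The full proof is in the appendix.

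## 6. When the State Changes Faster

The next result does not require $\varepsilon$ to be small. It determines how large the effect of disclosure can be in each direction.

**Theorem 2.** *For all $\alpha\in(1/2,1)$ and $\varepsilon\in(0,\alpha(1-\alpha))$,*
$$
Q^{\rm sig}\ \ge\ \frac{\overline Q^{\rm act}}{3-2\varepsilon}.
$$
*Over this parameter range, the infimum of $Q^{\rm sig}/\underline Q^{\rm act}$ is $1/3$, and the supremum of $Q^{\rm sig}/\overline Q^{\rm act}$ is infinite.*

Intuitively, a switch is never made with confidence above $b$. A switch made with almost no confidence is undone about half the time in the next period, by a switch with confidence almost $b$. Average confidence at a switch thus lies between $b/3$ and $b$.

Theorem 1(3) and Huang's Proposition 4 both find that public signals lower volatility when signals are very precise. These two results cannot be joined into a statement for all $\varepsilon$.

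**Proposition 5.** *If $\alpha$ is sufficiently close to $1$ and $\varepsilon=(1-\alpha)^2$, then public signals raise volatility.*

Hence, for every $\alpha$ close to $1$, the ranking changes at least twice as $\varepsilon$ falls.

## 7. Conclusion

For symmetric binary signals and a slowly changing state, we have characterized the effect of public signals on action volatility at every precision other than two threshold values. At intermediate precisions, the sign of the effect never settles.

We have not described the boundary between the two regions when $\varepsilon$ is not small. The oscillation also relies on every signal moving the LLR by the same amount. We expect it to disappear when the signal LLR has a density, but do not prove this.

## Appendix A. Omitted Proofs

**Proof of Lemma 1.** Extend $(\theta_t,s_t)$ to a stationary ergodic sequence indexed by $\mathbb Z$, and start the public-signal recursion from zero at time $-n$. Since $G$ is a bounded contraction, the solutions converge as $n\to\infty$ to a stationary one. By martingale convergence, it is the LLR given all earlier signals. It differs from the actual LLR by $O(\lambda^t)$.

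The stationary law has no atoms. Indeed, let $p(\ell)$ be the probability of a positive signal, which is strictly increasing in $\ell$. If $G(u)$ were an atom of maximal mass $m>0$, stationarity would give
$$
m\le m\,[\,p(u-c)+1-p(u+c)\,]<m.
$$
In particular there is no atom at zero, so the actual and stationary actions differ with frequency zero. The ergodic theorem completes the proof. ∎

**Proof of Proposition 1.** Put $\pi=(1+b^2)/2=1/(1+\tau)$. Call a learning period *supporting* if the action does not switch. After a supporting period, the next learning period has $|\ell|\in[G(c),c)$, whether or not a cascade intervenes. Start a cycle at each such period.

A cycle consists of $N\ge0$ switches, one supporting period, and a possibly empty cascade. If the supporting period ends with confidence $z\in[b,b/\pi]$, the cycle has length
$$
T=N+1+\left\lfloor\frac{\log(z/b)}{-\log\lambda}\right\rfloor .
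$$

A switch has conditional probability at most $1/2$ and sends $|\ell|$ to $G(c-|\ell|)$. As $\varepsilon\to0$, the value of $|\ell|$ after $j$ switches therefore tends to $c$ for even $j$ and to $0$ for odd $j$, uniformly in the cycle's initial belief. For even $j$, the switching probability tends to $1-\pi$, and a supporting action gives $z\to b/\pi$. For odd $j$, these limits are $1/2$ and $b$.

In the limit, $N$ is even with probability $2\pi/(1+\pi)$. Since $N$ has geometric tails, dominated convergence gives, uniformly in the initial belief,
$$
\mathbb E N\to\frac{3(1-\pi)}{1+\pi},\qquad \varepsilon\,\mathbb ET\to\frac{\pi\log(1/\pi)}{1+\pi}.
$$
The ratio of these limits is $R$. For fixed $\varepsilon$, both $N$ and $T$ have uniformly bounded second moments. The martingale strong law, applied to successive cycles, proves the claim. ∎

The next proofs use a change of measure. Let $S^{(k)}_n=S_{k+n}-S_k$. Since $\alpha q=\beta$, weighting by $q^{S_k}$ reverses the bias of the steps between $0$ and $k$. Thus, for every $k\in\mathbb Z$ and every bounded or nonnegative functional $\Phi$,
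$$
\mathbb E\big[q^{S_k}\Phi(S^{(k)})\big]=\mathbb E\,\Phi(S). \tag{A.1}
$$

Let $Z_n=\sum_{k=1}^nq^{S_k}$ and $Z=\lim Z_n$. As $\mathbb E q^{S_k/2}=(4\alpha\beta)^{k/2}$, the variable $Z$ is finite and its law is weakly continuous in $\alpha$. Iteration shows that this law is the unique solution of
$$
Z\overset d=q^{\xi}(1+Z), \tag{A.2}
$$
where $\xi$ is independent of $Z$ and distributed as $S_1$.

If $u$ were an atom of $Z$ of maximal mass, (A.2) would make $qu-1$ one too. Repeating this would produce a negative atom. Hence $Z$ has no atoms. Neither does $Y$, which is one plus the sum of two independent copies of $Z$.

Call $\varphi:(0,\infty)\to\mathbb R$ *periodic* if $\varphi(qx)=\varphi(x)$ for all $x$.

**Lemma 2.** *Let $\varphi$ be periodic and continuously differentiable, let $\eta>0$, and put $f(u)=u\varphi(\eta u)$. Then*
$$
\mathbb E[f(1+Z)-f(Z)]=\mathbb E\varphi(\eta Y).
$$

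**Proof.** The function $f$ is Lipschitz and satisfies $f(qu)=qf(u)$. Since $\mathbb Eq^\xi=1$, we have $\mathbb Ef(Z_{n+1})=\mathbb Ef(1+Z_n)$. Telescoping and bounded convergence give
$$
\tfrac1n\mathbb Ef(Z_n)\to\mathbb E[f(1+Z)-f(Z)].
$$
On the other hand, periodicity and (A.1) give
$$
\frac1n\mathbb Ef(Z_n)=\frac1n\sum_{k=1}^n\mathbb E\big[q^{S_k}\varphi(\eta Z_n)\big]=\frac1n\sum_{k=1}^n\mathbb E\,\varphi\Big(\eta\sum_{j=1-k}^{n-k}q^{S_j}\Big)\to\mathbb E\varphi(\eta Y).\qquad∎
$$

**Proof of Proposition 2.** Periodicity of $F$ is immediate. Joint continuity holds because the law of $Y$ is atomless and weakly continuous in $\alpha$.

By compactness, it suffices to consider sequences $\varepsilon_n\to0$ with $\varepsilon_nq^{-k_n}\to\eta>0$ for some integers $k_n$, and to show that $Q^{\rm sig}/\varepsilon_n\to F(\eta)$ along a subsequence. We use the stationary process. Put $x=e^{-|\ell_t|}$ and $x'=e^{-|L_t|}$. Then $g(x')$ has the same law as $x$.

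*Step 1: $x'/\kappa$ converges in law to $Z$.* Let $u_t=e^{-\theta_tL_t}/\kappa$ and $\xi_t=\theta_ts_t$. Unless the state has just changed,
$$
u_t=q^{\xi_t}\frac{1+u_{t-1}}{1+\kappa^2u_{t-1}}\le q^{\xi_t}\min\{1+u_{t-1},\,\kappa^{-2}\}.
$$
With probability tending to one, the state has not changed in the last $T=\lceil\varepsilon^{-1/2}\rceil$ periods. On that event, iteration bounds $u_t$ by a variable distributed as $Z_{T-1}+\kappa^{-2}q^{S_T}$. The second term tends to zero in probability, so the laws of $u_t$ are tight. Every limit law solves (A.2). Finally, $x'=\kappa u_t$ whenever $\kappa u_t\le1$, an event whose probability tends to one.

*Step 2: a balance equation.* Let $\varphi$ be as in Lemma 2, and put $\Psi(x)=x\varphi(x)/(1+x)$. Given $x$, there are two possibilities:

- with probability $\alpha(1+qx)/(1+x)$, we have $x'=qx$;
- with probability $\alpha(q+x)/(1+x)$, we have $x'=\min\{x/q,\,q/x\}$.

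A switch occurs exactly in the second case with $x>q$. Substitution gives
$$
\Psi(x)-\mathbb E[\Psi(x')\mid x]=\mathbf 1(x>q)\,\frac{\alpha}{1+x}\,\big[x\varphi(x)-q\varphi(q/x)\big].
$$
Define measures on $[q,1]$ by
$$
\nu_n(E)=\frac{\alpha}{\varepsilon_n}\,\mathbb E\left[\frac{\mathbf 1(x\in E,\ x>q)}{1+x}\right].
$$
Then $Q^{\rm sig}/\varepsilon_n=\int(x+q)\,d\nu_n$. By stationarity,
$$
\int\big[x\varphi(x)-q\varphi(q/x)\big]d\nu_n=\frac{\mathbb E[\Psi(g(x'))-\Psi(x')]}{\varepsilon_n}.
$$
The quotient $[\Psi(g(x'))-\Psi(x')]/\varepsilon_n$ is uniformly bounded, because $\Psi$ is Lipschitz and $0\le g(x')-x'\le\kappa$. At $x'=\kappa u$ it converges to $f(1+u)-f(u)$, locally uniformly in $u$. Step 1 and Lemma 2 now give
$$
\int\big[x\varphi(x)-q\varphi(q/x)\big]d\nu_n\to\mathbb E\varphi(\eta Y). \tag{A.3}
$$

*Step 3: passing to the limit.* Let $r\in(q,1)$. If $q<x\le q/r$, then with probability at least $\beta$ a switch occurs and the next value of $x$ is $g(q/x)\ge r$. Hence
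$$
\nu_n([q,q/r])\le(2/\beta)\,\nu_n([r,1]). \tag{A.4}
$$
Taking $\varphi=1$ in (A.3) bounds $\nu_n([\sqrt q,1])$. Then (A.4) with $r=\sqrt q$ bounds the total mass. Let $\nu$ be a subsequential weak limit, so that
$$
\int\big[x\varphi(x)-q\varphi(q/x)\big]d\nu=\mathbb E\varphi(\eta Y). \tag{A.5}
$$
Both sides integrate $\varphi$ against finite signed measures on the circle $(0,\infty)/q^{\mathbb Z}$. Therefore (A.5) extends to all bounded Borel periodic $\varphi$.

Taking $\varphi$ to be the indicator of $q^{\mathbb Z}$ gives $(1-q)\nu(\{1\})=0$. By (A.4), $\nu(\{q\})\le(2/\beta)\nu([r,1])$ for every $r\in(q,1)$, so $\nu(\{q\})=0$ too.

Now take $\varphi(x)=(1+2\alpha\lfloor x\rfloor_q/x)/b$. On $(q,1)$ this equals $(1+2\beta/x)/b$, and $x\varphi(x)-q\varphi(q/x)=x+q$. Thus (A.5) reads $\int(x+q)\,d\nu=F(\eta)$, as required. ∎

We next describe the branching representation of $F$. Consider a Galton–Watson tree with offspring law $\mathbb P[\Gamma=k]=\alpha\beta^k$, $k\ge0$, which has mean $q<1$. Let $A$ be the sum over $j\ge1$ of $q^{j-1}$ times the size of generation $j$. Thus $A$ is distributed as a sum of $\Gamma$ independent copies of $1+qA$, and $\mathbb EA=q/(1-q^2)$. For independent copies $A_j,A_j'$ of $A$, put
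$$
U=A_0+\sum_{j\ge1}q^j(A_j+A'_j),\qquad V=1+(1-q)U,\qquad \mu=\mathbb EU=\frac q{(1-q)^2}.
$$
For $w\in[0,1/q]$, put
$$
v=1+(1-q)w,\qquad w_i=wq^{-i}+q^{-1}+\dots+q^{-i},\qquad J=\#\{i\ge0:U\ge w_i\},
$$
where $w_0=w$. We have $U\ge w_i$ exactly when $V\ge vq^{-i}$. Since $V\ge1\ge qv$, the largest point of $vq^{\mathbb Z}$ not exceeding $V$ is $vq^{1-J}$. Its mean is
$$
H(q,w)=\mathbb E[vq^{1-J}]=qv+(1-q)\sum_{i\ge0}vq^{-i}\,\mathbb P[V\ge vq^{-i}]. \tag{A.6}
$$
Note that $H(q,1/q)=H(q,0)\ge1$.

**Lemma 3.** *If $v\in(b/\eta)q^{\mathbb Z}$, then $F(\eta)=1/b+2H(q,w)$.*

**Proof.** Let $m=\min_nS_n$, and let $\mathcal E$ be the event that $0$ is the first minimizer of $S$. A walk with upward probability $\alpha$ ever falls below its starting point with probability $q$. Hence $\mathbb P[\mathcal E]=(1-q)\cdot\alpha(1-q)=b^2/\alpha$.

The functional $h=\lfloor\eta Yq^{-m}\rfloor_q/\eta$ is unchanged when $S$ is replaced by $S^{(k)}$. Apply (A.1) to $\Phi=h\mathbf 1_{\mathcal E}\,q^{S_{-k}}/Y$ and sum over $k\in\mathbb Z$. This gives $\mathbb E[hq^m/Y]=\mathbb E[h\mathbf 1_{\mathcal E}]$, and so
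$$
F(\eta)=\frac1b+2\,\mathbb E\Big[\frac b\eta\lfloor\eta Y\rfloor_q\ \Big|\ \mathcal E\Big].
$$
The quantity inside the expectation is the largest point of $vq^{\mathbb Z}$ not exceeding $bY$. It remains to show that, given $\mathcal E$, the variable $bY$ has the law of $V$.

Read each half of the walk away from time zero. The right half is conditioned to stay at or above $0$. The left half steps to $1$ and is conditioned to stay at or above $1$.

An upward excursion that returns to its starting level has probability $\alpha q=\beta$. A walk started at $j$ and conditioned to stay at or above $j$ therefore makes $\Gamma$ such excursions. It then steps to $j+1$ and is conditioned to stay at or above $j+1$. Each excursion itself consists of an up-step, an independent $\Gamma$-distributed number of excursions one level higher, and a down-step.

Give weight $q^j$ to each step from $j+1$ to $j$. By this decomposition, the total weight over both halves has the law of $U$. Each such step, together with the next step from $j$ to $j+1$, contributes $(1+q)q^j$ to $Y$. First visits to levels contribute $1+2\sum_{j\ge1}q^j=1/b$. Thus $Y$ has the law of $1/b+(1+q)U=V/b$. ∎

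**Lemma 4.**

1. *For all $w\ge0$, $\mathbb P[U\ge w]\le Cq^w$, where $C=2.63$ if $q\le3/7$ and $C=1.5$ if $q\le2/9$.*
2. *If $q\le1/4$ and $0\le w\le1$, then $\mathbb P[U<w]\ge w/v$.*

**Proof.** (1) Let $q\le3/7$ and $M_j=\mathbb Eq^{-q^jA}$. Jensen's inequality and the branching property give
$$
M_{j+1}\le M_j^q,\qquad M_j=\big[1-q\,(q^{-q^j}M_{j+1}-1)\big]^{-1},
$$
the latter whenever the bracket is positive. Also $q^{-q}\le e^{1/e}<1.445$.

Suppose $M_2\le1.11$ for the tree truncated at some height, as is true at height zero. For that tree,
$$
q^{-q^2}M_3\le(1.445\cdot1.11)^{3/7}<1.225.
$$
At the next height, therefore, $M_2\le(1-0.225q)^{-1}<1.11$. By induction and monotone convergence, $M_2\le1.11$ for the whole tree. It follows that
$$
M_1\le(1-0.604q)^{-1}\le\min\{1+q,\,1.35\}.
$$

We now use the standard proof of Lundberg's inequality. Write $A=T_1+\dots+T_\Gamma$, where the $T_i$ are independent copies of $1+qA$. Since $\beta\,\mathbb Eq^{-T_1}=\alpha M_1\le1$, the process $q^{-(T_1+\dots+T_k)}\mathbf 1(\Gamma\ge k)$ is a nonnegative supermartingale started at one. The maximal inequality gives $\mathbb P[A\ge u]\le q^u$ for every real $u$.

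Conditioning on $U-A_0$, we obtain $\mathbb P[U\ge w]\le q^w\prod_{j\ge1}M_j^2$. The product is at most
$$
M_1^2M_2^{2/(1-q)}\le1.35^2\cdot1.11^{7/2}<2.63.
$$
If $q\le2/9$, it is at most $M_1^{2/(1-q)}\le1.16^{18/7}<1.5$.

(2) For $k\ge1$, the variables $A_0$ and $A_j,A'_j$ with $1\le j<k$ all vanish with probability $\alpha^{2k-1}$. The rest of $U$ is independent of them and has mean at most $0.72q^k$. Since $\alpha\ge0.8$, Markov's inequality gives
$$
\mathbb P[U<w]\ge0.8^{2k-1}\,(1-0.72q^k/w)^+.
$$
We use this bound on three ranges.

- On $[1/4,1]$, take $k=1$. The bound is at least $w/(1+0.75w)\ge w/v$, because the concave quadratic $-0.4w^2+0.692w-0.144$ is positive at both endpoints.
- On $[q^2,1/4]$, take $k=2$. The bound is concave in $w$ and exceeds $w$ at both endpoints.
- On $[q^k,q^{k-1}]$ with $k\ge3$, the bound is at least $0.28\cdot0.8^{2k-1}\ge4^{1-k}\ge w$.

These ranges cover $(0,1]$, and the case $w=0$ is trivial. ∎

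**Proof of Proposition 3.** Since $\lfloor x\rfloor_q/x\ge q$, we have $F\ge(1+2\beta)/b=2/b-1$. The average of $\lfloor x\rfloor_q/x$ over one period of $\log x$ is $(1-q)/c$. Hence the average of $F$ over one period of $\log\eta$ is $1/b+2/c$, which bounds $\min F$ from above. Lemma 3 with $w=0$ gives $F(b)\ge1/b+2$.

Now let $\alpha\ge9/11$, so that $q\le2/9$. Put
$$
K(x)=1.5(1-q)\,x\,q^{(x-1)/(1-q)},\qquad \delta=\sum_{i\ge1}K(q^{-i}).
$$
By Lemma 4(1), $(1-q)x\,\mathbb P[V\ge x]\le K(x)$ for $x\ge1$. Since $c>1.5$, the function $K$ is decreasing on $[1,\infty)$ and convex on $[4/3,\infty)$. In particular, the terms $i\ge1$ in (A.6) contribute at most $\delta$. We claim that $H\le1+\delta$.

If $w\le1$, the remaining terms in (A.6) sum to $v-(1-q)v\,\mathbb P[U<w]$. By Lemma 4(2), this is at most $v-(1-q)w=1$.

If $w\ge1$, then $v\in[2-q,1/q]$ and $H\le qv+\sum_{i\ge0}K(vq^{-i})$. This bound is convex in $v$. At $v=1/q$ it equals $1+\delta$. At $v=2-q$ it is at most $2.5q(2-q)+\delta\le1+\delta$. This proves the claim.

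Consecutive terms of $\delta$ have ratio $q^{q^{-i-1}-1}\le q^{19}$. Therefore $\delta\le1.51(1-q)q^{7/2}<0.03q$, and Lemma 3 completes the proof. ∎

The next two proofs use the representation $R=3\int_0^1(1+\tau)^s\,ds$. For $s\in[0,1]$, convexity in $s$ gives $(1+\tau)^{s-1}\le s+(1-s)/(1+\tau)$. Taylor's theorem gives $(1+\tau)^s\ge1+s\tau-s(1-s)\tau^2/2$. Consequently,
$$
0<\frac{dR}{d\tau}\le1+\frac1{2(1+\tau)}\le\frac32,\qquad R\ge3+\frac{3\tau}2-\frac{\tau^2}4. \tag{A.7}
$$

**Proof of Proposition 4.** The two intervals correspond to $q\in[1/3,3/7]$ and $q\in[2/9,1/4]$. Put $\Delta(q,w)=1/b+2H(q,w)-R$. We first show that $\Delta$ increases strictly with $q$ on each interval, for fixed $w\le1/q$.

*Step 1: a lower bound on increments.* The variable $U$ is stochastically increasing in $q$, and each $w_i$ is nonincreasing in $q$. Hence $J$ is stochastically increasing in $q$. For $q'>q$ with $q'w\le1$, we can thus bound $H(q',w)$ from below by keeping the law of $J$ fixed at its value for $q$. This gives
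$$
\Delta(q',w)-\Delta(q,w)\ge2(q'-q)(\sigma+D)-O\big((q'-q)^2\big), \tag{A.8}
$$
where
$$
\sigma=\frac1{(1-q)^2}-\frac{1-q^2}{(1+q^2)^2}\,\frac{dR}{d\tau},\qquad D=\mathbb E\Big[q^{1-J}\Big(\frac{(1-J)v}{q}-w\Big)\Big].
$$
The error term is uniform, since $J$ has doubly exponential tails by Lemma 4(1).

The integrand in $D$ is at least $1$ when $J=0$, and equals $-w$ when $J=1$. When $J=i+1\ge2$, it is at least $-i(1+w)q^{-i-1}$, because $w+v/q=(1+w)/q$. By Lemma 4(1), the values $J\ge2$ contribute to $-D$ at most
$$
2.63\,(1+w)\,q^{w/q}\sum_{i\ge1}i\,q^{-i-1+q^{-1}+\dots+q^{-i}}.
$$
Consecutive terms of this sum have ratio at most $2(3/7)^{40/9}<0.047$. Using $1+w\le e^w$, we obtain
$$
-D\le w\,\mathbb P[U\ge w]-\mathbb P[U<w]+Be^{-(c/q-1)w},\qquad B=2.77\,q^{1/q-2}. \tag{A.9}
$$

*Step 2: the interval $[2/9,1/4]$.* The first two terms in (A.9) have a nonpositive sum. For $w\le1$, this follows from Lemma 4(2), since $w/v\ge w/(1+w)$. For $w\ge1$, Markov's inequality bounds their sum by $2\mu-1<0$. Thus $-D\le B<0.18$, while (A.7) gives $\sigma>0.35$.

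*Step 3: the interval $[1/3,3/7]$.* Here $\tau\ge0.6$, so (A.7) gives
$$
\sigma\ge\sigma_0:=(1-q)^{-2}-0.945.
$$
The right side of (A.9) is at most $\min\{w,\mu\}+Be^{-(c/q-1)w}$. This function of $w$ is convex on $[0,\mu]$ and decreasing afterwards. Moreover,
$$
(c/q-1)\mu=\frac{c-q}{(1-q)^2}\ge1,
$$
because $c-q-(1-q)^2$ decreases in $q$ and is positive at $3/7$. Hence $-D\le\max\{B,\ \mu+B/e\}$.

To compare $B$ with $\sigma_0$, note that on this interval
$$
(\log B)'=\frac{c+1-2q}{q^2}>5.3,\qquad(\log\sigma_0)'=\frac2{(1-q)-0.945(1-q)^3}<5.2.
$$
The first expression is decreasing and the second has a concave denominator, so both bounds can be checked at the endpoints. Thus $B/\sigma_0$ is increasing. At $q=3/7$ we have $B<2.09$ and $\sigma_0>2.11$, so $B<\sigma_0$ throughout.

We also have $\mu\le0.63\sigma_0$. This is equivalent to $0.63\,[1-0.945(1-q)^2]-q\ge0$, whose left side is concave and positive at both endpoints. Since $0.63+1/e<1$, we conclude that $\max\{B,\mu+B/e\}<\sigma_0$.

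*Step 4: extrema.* On each interval, $\sigma+D$ is bounded below by a positive constant. Summing (A.8) over fine partitions shows that $\Delta(q',w)>\Delta(q,w)$ whenever $q<q'$ lie in the same interval and $q'w\le1$.

For the minimum, choose $w$ to minimize $\Delta(q',\cdot)$. Then $\min\Delta(q',\cdot)>\Delta(q,w)\ge\min\Delta(q,\cdot)$.

For the maximum, choose $w\in[0,1/q)$ to maximize $\Delta(q,\cdot)$. If $q'w\le1$, we are done. Otherwise $q''=1/w$ lies in $(q,q')$, and
$$
\Delta(q,w)<\Delta(q'',w)=\Delta(q'',0)<\Delta(q',0).
$$
Since $q$ decreases in $\alpha$, the proposition follows from Lemma 3. ∎

### Proof of Theorem 1

We have $|d\tau/db|=4b/(1+b^2)^2<1.3$, so $|dR/db|<2$ by (A.7). Hence $1/b-R$ is decreasing for $b\le0.7$. The same is then true of $2/b-1-R$ and of $1/b+2/c-R$. Direct evaluation gives the following values.

| $\alpha$ | $R$ | Bound from Proposition 3 |
|---|---|---|
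| $0.70$ | $\dfrac{63}{29\log(50/29)}=3.988\ldots$ | $\min F\ge4$ |
| $0.75$ | $\dfrac{9}{5\log(8/5)}=3.829\ldots$ | $\min F\le2+2/\log3=3.820\ldots$ |
| $0.80$ | $\dfrac{24}{17\log(25/17)}=3.660\ldots$ | $\max F\ge11/3$ |

It follows that:

- $\min F>R$ for $\alpha\le0.7$;
- $\min F<R$ for $0.75\le\alpha\le9/11$;
- $\max F>R$ for $\alpha\le0.8$.

For $\alpha\ge9/11$, (A.7) and $\tau\le2q$ give
$$
R-\frac1b-2\ \ge\ q\left(\frac3{1+q^2}-q-\frac2{1-q}\right)>0.065\,q.
$$
The last step holds because the bracket decreases in $q$ and exceeds $0.065$ at $q=2/9$. By Proposition 3, $\max F<R$ in this range.

By continuity and Proposition 4, $\min F-R$ has a unique zero $\alpha_-\in(0.7,0.75)$, and $\max F-R$ has a unique zero $\alpha_+\in(0.8,9/11)$. Each difference is positive to the left of its zero and negative to the right.

Cases (1) and (3) now follow from Propositions 1 and 2. In case (2), $\min F<R<\max F$. Choose bounded open intervals $E_+$ and $E_-$ on which $F-R$ is, respectively, positive and negative, and bounded away from zero. Propositions 1 and 2 give the conclusion on $q^nE_\pm$ for all large $n$. ∎

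### Proofs for Section 6

**Proof of Theorem 2.** Under public signals, $z_t\le b$ at every switch. Thus (3.2) gives
$$
bQ^{\rm sig}\ge\varepsilon W. \tag{A.10}
$$
Under public actions, (3.1) gives $2\mathbb E[I_tz_t\mid\mathcal P_{t-1}]\ge I_{t-1}(b-\lambda z_{t-1})$. Averaging and using (3.2), we obtain, almost surely,
$$
b\langle I\rangle_n\le(2+\lambda)\langle Iz\rangle_n+o(1)=(3-2\varepsilon)\,\varepsilon\langle z\rangle_n+o(1). \tag{A.11}
$$
It remains to show that $\limsup\langle z\rangle_n\le W$ under public actions. Let
$$
W_k=\mathbb E\,\big|\,\mathbb E[\theta_{t+k}\mid\theta_t,s_{t+1},\dots,s_{t+k}]\,\big|.
$$
The action $a_{t+k}$ is a function of $s_1,\dots,s_{t+k}$. Conditioning on these signals and on $\theta_t$, and using the Markov property and the symmetry of the two states, gives
$$
\mathbb E[z_{t+k}\mid\mathcal P_t]=\mathbb E[a_{t+k}\theta_{t+k}\mid\mathcal P_t]\le W_k.
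$$
The martingale strong law along each residue class modulo $k$ yields $\limsup\langle z\rangle_n\le W_k$. Since $G$ is a bounded contraction, the LLR of an observer who is told $\theta_t$ differs from the stationary LLR by $O(\lambda^k)$ after $k$ signals. Hence $W_k\to W$. Combining this with (A.10) and (A.11) proves the inequality.

As $\alpha\to1$, we have $\min F\le1/b+2/c\to1$ and $R\to3$. As $\alpha\to1/2$, we have $\min F\ge2/b-1\to\infty$ while $R$ stays bounded. Propositions 1 and 2 give the stated infimum and supremum. ∎

**Proof of Proposition 5.** Let $\varepsilon=\beta^2$ and $\beta\to0$.

Under public actions, divide time into blocks, each consisting of one learning period and the cascade, if any, that follows it. Confidence in a block takes the values $z,\lambda z,\dots,\lambda^kz$, where $\lambda^{k+1}z<b$. This sequence is convex, so its average is at most $(1+b/\lambda)/2$. By (A.11),
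$$
\overline Q^{\rm act}/\varepsilon\le\tfrac32\left(1/b+1/\lambda\right)=3+3\beta+O(\beta^2).
$$

Under public signals, we use the stationary process. The switching probability in the learning region is $(1-by_t)/2=2\alpha\beta+b(b-y_t)/2$. Hence (3.1) gives
$$
Q^{\rm sig}=2\alpha\beta\,\mathbb P[|\ell_t|<c]+b\varepsilon W. \tag{A.12}
$$
Following the majority of the last three signals errs with probability $O(\beta^2)$, so $W\ge1-O(\beta^2)$.

To bound the probability in (A.12), let $\rho=e^{-\ell}$. A positive signal sends $\rho$ to $g(q\rho)$, and a negative signal sends it to $g(\rho/q)$. Here $\kappa=q^2/(1+2q)$. Since $g\ge\kappa$, we always have
$$
\rho\ge g(qg(q\kappa))\ge\kappa(1+q+q^2)(1-O(q^3)).
$$
After any negative signal, therefore,
$$
\rho\ge\frac\kappa q(1+2q+q^2)(1-O(q^3))=q\,(1+q^2-O(q^3))>q.
$$
By symmetry, $\rho<1/q$ after any positive signal. Thus $\rho<1$ after two positive signals. Histories ending in $(+,+,-)$ or $(+,+,-,+,-)$ consequently lead to the learning region $q<\rho<1/q$.

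Using $g(x)\le x+\kappa$, six positive signals give $\rho\le\kappa(1+q+O(q^2))$. Three subsequent negative signals give, in turn,
$$
\rho\le q(1+O(q^2)),\qquad \rho\le1+O(q^2),\qquad \rho\le q^{-1}(1-q+O(q^2))<1/q.
$$
So six positive signals followed by two or by three negative ones also lead to the learning region.

These four endings and their mirror images are disjoint, since their last three signals differ. The table gives lower bounds on their probabilities, up to $O(\beta^3)$. Each row includes the mirror image, and $+^6$ denotes six positive signals.

| Ending | No state change | One state change, no signal errors |
|---|---|---|
| $(+,+,-)$ | $\beta-\beta^2$ | $\beta^2$ |
| $(+,+,-,+,-)$ | $\beta^2$ | $0$ |
| $(+^6,-,-)$ | $\beta^2$ | $\beta^2$ |
| $(+^6,-,-,-)$ | $0$ | $\beta^2$ |

Hence $\mathbb P[|\ell_t|<c]\ge\beta+4\beta^2-O(\beta^3)$. By (A.12), $Q^{\rm sig}/\varepsilon\ge3+4\beta-O(\beta^2)$, which exceeds the public-action bound for small $\beta$. ∎
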